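# When do correlations matter for Gibbs and Bayesian learning with perceptrons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perceptron that learns a teacher rule from $p=\alpha N$ correlated patterns. Dirscherl, Schottky and Krey predicted that correlations leave the asymptotic errors $0.625/\alpha$ of Gibbs learning and $0.442/\alpha$ of Bayesian learning unchanged. For Gaussian patterns and arbitrary teachers we prove a necessary and sufficient condition for these laws, allowing the correlations to depend on $\alpha$. The laws hold whenever the condition number of the pattern covariance is $o(\alpha^2)$, and this order is sharp. At every $\alpha$, the supremum of either limiting error over all correlations and teachers is exactly $\min(1/2,1/\alpha)$. For arbitrary pattern distributions and every finite $N$, the mean Gibbs error is at most $2N/(p+1)$, whatever the teacher.

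## 1 Introduction

In the standard model of learning from examples, a student perceptron with $N$ couplings sees $p=\alpha N$ patterns classified by a teacher perceptron. For uncorrelated patterns and large $\alpha$, a random student consistent with the examples has error $0.625/\alpha$ [2]. The majority vote of all such students has error $0.442/\alpha$ [3].

Following Tarkowski and Lewenstein [4], Dirscherl, Schottky and Krey [1] introduced spatial correlations into both the patterns and the teacher. Their main example has two segments, with pattern correlation $c_p$ and teacher correlation $c_t$. For $c_t=0$ their replica calculation gives the same two constants for every $c_p$. They conjectured this for $c_t\ne0$ as well, and also that the centre of the version space still performs like the Bayes vote.

The theory with a correct prior has since been made rigorous for independent inputs [5] and for correlated Gaussian inputs with bounded spectrum [6]. Orthogonally invariant pattern matrices were studied with replicas in [7]. A structured teacher, however, makes the student's uniform prior incorrect. Exact results for incorrect priors include linear regression [8] and free energies for Gaussian mixtures [9]. The closest is due to Sáenz and Sur [10], who assume a smooth likelihood, a product prior, uncorrelated inputs, and uniqueness of the order parameters. General covariances are understood for students defined by convex minimization [11].

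For arbitrary pattern distributions, the Gibbs error is $O(N/p)$ on average over teachers drawn from the student's prior [12]. For a fixed teacher, the general bound on consistent students carries an additional logarithm [13].

Here we determine when correlations affect the asymptotic laws and how much harm they can do.

* Theorem 1 bounds the Gibbs error by $2N/(p+1)$ for every teacher and every pattern distribution, including binary patterns.
* Theorem 2 gives the learning curve for Gaussian patterns and proves that its order parameters are unique. It is the tool for the next two results.
* Theorem 3 gives the exact worst-case curve $\min(1/2,1/\alpha)$.
* Theorem 4 characterizes the correlations for which the two asymptotic laws hold.

For Gaussian patterns, both conjectures of [1] follow. To our knowledge, the bound, the worst-case curve and the characterization are new.

## 2 Basic definitions

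The teacher $B\in\mathbb R^N$ answers $\operatorname{sign}(B\cdot\xi)$, where $B\cdot\xi\neq0$ almost surely. Put $a_\mu=\operatorname{sign}(B\cdot\xi^\mu)\,\xi^\mu$. The *version space* is the cone
$$\mathcal V=\{J:\ a_\mu\cdot J>0,\ \mu=1,\dots,p\}.$$
The *Gibbs student* is a standard Gaussian vector conditioned on $\mathcal V$, so its direction is uniform in $\mathcal V$. Its mean is the *central-point (CP) perceptron*. The *Bayes rule* is the majority vote of the Gibbs students. The error of a rule is its probability of disagreeing with the teacher on a new pattern.

For Gaussian patterns $\xi\sim N(0,C)$, let $C_k$ be the eigenvalues of $C$ and $B_k$ the components of $B$ in its eigenbasis. In the *thermodynamic limit*, $N\to\infty$, $p/N\to\alpha\in(0,\infty)$, the $C_k$ stay in a compact subset of $(0,\infty)$, and weakly
$$\frac1N\sum_k\delta_{C_k}\to\varrho_P,\qquad \sum_k\frac{C_kB_k^2}{B\cdot CB}\,\delta_{C_k}\to\varrho_T .$$
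We call $(\varrho_P,\varrho_T)$ the *structure*, and write $[\,\cdot\,]_P$ and $[\,\cdot\,]_T$ for averages over the eigenvalue $C$. Every pair of compactly supported probability measures on $(0,\infty)$ occurs, because the teacher may be carried by $o(N)$ eigenvectors.

Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $Z,Z_0$ be independent standard normal variables. Put
$$M(u)=\varphi(u)/\Phi(u),\qquad L(u)=u+M(u),\qquad \psi(u)=M(u)L(u)=-M'(u).$$
Conditioned on being positive, $u+Z$ has mean $L(u)$ and variance $1-\psi(u)$. The function $\psi$ decreases from $1$ to $0$ [14]. Hence $M$ and $L$ are convex, $L$ is increasing, and $0\le M(u)-\max(0,-u)\le1$.

We use three standard facts about log-concave laws [15, 16].

**(F1)** Marginals, one-dimensional distribution functions and tails are log-concave. If log-concave densities on $\mathbb R$ converge weakly to a Gaussian density, they converge pointwise.

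**(F2)** A Gaussian law with covariance at most $I/N$, conditioned on a convex set, satisfies $\operatorname{Var}f\le\langle|\nabla f|^2\rangle/N$. For 1-Lipschitz $f$ it also satisfies $\langle e^{k(f-\langle f\rangle)}\rangle\le e^{k^2/2N}$.

**(F3)** Let $(S,Y)$ be log-concave, where $S$ has density $f$ and standard deviation $d$. Then $f\le1/d$, $\Pr(S>\mathbb ES+kd)\le e^{1-k}$, and
$$f(u)\,\big|\mathbb E[Y-\mathbb EY\mid S=u]\big|\le \mathrm{const}\cdot\operatorname{sd}(Y)/d .$$
The last bound follows from the uniform exponential decay of isotropic log-concave densities in the plane.

Finally, consider $N(0,\Sigma)$ conditioned on $\mathcal V$. For each facet $\{a_\mu\cdot J=0\}$, counted once, let $\lambda_\mu$ be the density of $a_\mu\cdot J$ at $0+$, and let $m_\mu$ be the conditional mean on the facet. Put $\lambda_\mu=0$ for the other indices. For an affine vector field $F$, the divergence theorem gives
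$$\langle F(J)\cdot\Sigma^{-1}J-\operatorname{div}F\rangle=\sum_\mu\lambda_\mu\,a_\mu\cdot F(m_\mu).\tag{1}$$

## 3 Gibbs learning

### 3.1 Arbitrary patterns

We begin with a bound that also permits correlations between different patterns.

**Theorem 1.** *Let the training patterns and the test pattern $\xi^1,\dots,\xi^{p+1}$ be exchangeable, for example independent with any common law. For every teacher, the mean Gibbs error is at most $2N/(p+1)$. Among exchangeable patterns the factor $2$ cannot be reduced.*

*Proof.* We use the leave-one-out principle [17]. Form the version space of all $p+1$ examples, and let $m$ be its Gibbs mean. Formula (1) with $F\equiv m$ gives
$$\sum_\mu\lambda_\mu\,a_\mu\cdot m=|m|^2\le\langle|J|^2\rangle=N,\tag{2}$$
since conditioning on a cone does not change the law of $|J|$.

Now omit example $\mu$. Let $f$ and $G$ be the density and distribution function of $a_\mu\cdot J$ under the resulting Gibbs law. The error on the omitted example is $e_\mu=G(0)$. If $e_\mu>0$, this example alone defines a facet, and $\lambda_\mu=f(0)/(1-e_\mu)$.

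By (F1), $f/G$ is nonincreasing, so $f(u)\le f(0)/e_\mu$ for $u>0$. After the example is restored, the density of $a_\mu\cdot J$ is therefore at most $\lambda_\mu/e_\mu$. A positive variable with density at most $h$ has mean at least $1/(2h)$. Thus
$$e_\mu\le2\lambda_\mu\,a_\mu\cdot m .$$
By (2), $\sum_\mu e_\mu\le2N$, and exchangeability gives the bound.

For sharpness, let $B$ be the last coordinate vector. Take the $2(N-1)$ patterns defining $|J_i|<\delta J_N$ for $i<N$, add copies of $B$ until there are $p+1$ patterns, and order them at random. Omitting one of the first $2(N-1)$ raises the Gaussian mass of the cone from order $\delta^{N-1}$ to order $\delta^{N-2}$. As $\delta\to0$, the mean error tends to $2(N-1)/(p+1)$. ∎

### 3.2 Order parameters for Gaussian patterns

For $x,y,s>0$ put
$$\eta=x|Z_0|+yZ,\qquad t=\frac{C}{C+s},\qquad \hat x=x+\frac{\mathbb E[M|Z_0|]}{\mathbb E\psi},\qquad \chi=\frac{\mathbb EM^2}{\mathbb E\psi},$$
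where $M$ and $\psi$ are evaluated at $\eta$. The equations, which are of replica-symmetric type, are
$$[t]_P=\alpha\,\mathbb E\psi,\qquad x=\hat x\,[t]_T,\qquad y^2=\hat x^2\operatorname{Var}_Tt+\chi\,\frac{[t^2]_P}{[t]_P}.\tag{3}$$
Gaussian integration by parts gives $\mathbb E[MZ]=-y\,\mathbb E\psi$. Since $\psi=M\eta+M^2$, it follows that
$$x(\hat x-x)=1+y^2-\chi .\tag{4}$$

**Theorem 2.** *For every structure and every $\alpha>0$, system (3) has exactly one positive solution. In the thermodynamic limit the error of the Gibbs student converges in probability to*
$$\epsilon_G=\frac1\pi\arctan\frac{\sqrt{1+y^2}}{x}.$$

*Proof.* We use the cavity method for log-concave measures, in the tradition of [18, 19]. Rescale $C$ so that its spectrum lies in $[1/\kappa,1]$, and put $\Lambda=C^{-1}$. Whiten the patterns. The teacher becomes the unit vector $\theta\propto C^{1/2}B$, and each $a_\mu$ becomes a standard Gaussian vector conditioned on $a_\mu\cdot\theta>0$. The student $w$ has the law $\nu$ of $N(0,C/N)$ conditioned on all $a_\mu\cdot w>0$. Its error is its angle to $\theta$, divided by $\pi$.

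Let $m$ and $\Gamma$ be the mean and covariance of $\nu$. Define the random order parameters
$$\sigma^2=\operatorname{tr}\Gamma,\qquad x=\theta\cdot m/\sigma,\qquad y=|m-(\theta\cdot m)\theta|/\sigma .$$
Since $\langle w\cdot\Lambda w\rangle=1$, we have $|m|^2+\sigma^2\le1$. Constants below may depend on $\alpha$ and $\kappa$.

*Step 1: $\sigma$ is bounded below.* The pattern hyperplanes cut the sphere into at most $2^p$ cells. A uniform teacher lies in a cell of uniform measure less than $2^{-p}e^{-N}$ with probability at most $e^{-N}$. By rotation invariance, the same holds for fixed $\theta$.

The angular density of the prior is at least $\kappa^{-N/2}$. Outside the exceptional event, $\nu$ therefore has Lebesgue density at most $(\mathrm{const}\cdot N)^{N/2}$. Half its mass lies in a ball of radius $\sqrt2\sigma$, so $\sigma\ge\sigma_0>0$. On the exceptional event we replace $\sigma$ by $\max(\sigma,\sigma_0)$ in all denominators.

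*Step 2: one boundary term.* Let $A=f(C)$, with $f$ continuous and $|f|\le1$. Apply (1) to the fields $A\theta$, $Am$ and $A(w-m)$:
$$\begin{aligned}
\theta\cdot A\Lambda m&=N^{-1}\textstyle\sum_\mu U_\mu,& U_\mu&=\lambda_\mu\,a_\mu\cdot A\theta,\\
m\cdot A\Lambda m&=N^{-1}\textstyle\sum_\mu V_\mu,& V_\mu&=\lambda_\mu\,a_\mu\cdot Am,\\
N^{-1}\operatorname{tr}A-\operatorname{tr}A\Lambda\Gamma&=N^{-1}\textstyle\sum_\mu W_\mu,& W_\mu&=\lambda_\mu\,a_\mu\cdot A(m-m_\mu).
\end{aligned}\tag{5}$$
Primes will refer to the system without $a=a_1$. Put $z=w-m'$ and $\eta'=a\cdot m'/\sigma'$.

We first apply the random-projection argument of [20]. Let $H=k_1I+k_2A$ and $v=\operatorname{tr}H^2\Gamma'$. For a standard Gaussian vector $g$ and independent copies $z^1,z^2$,
$$\mathbb E_g\big|\langle e^{ig\cdot Hz}\rangle'-e^{-v/2}\big|^2=\langle e^{-|H(z^1-z^2)|^2/2}\rangle'-2e^{-v/2}\langle e^{-|Hz|^2/2}\rangle'+e^{-v}.$$
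This tends to zero by (F2). The law of $a$ is at most twice that of $g$. Thus, in probability over $a$, the pair $(S,Y)=(a\cdot w,a\cdot Az)$ is asymptotically Gaussian under $\nu'$. Its means are $\sigma'\eta'$ and $0$, the variance of $S$ is $\sigma'^2$, and the covariance is $\operatorname{tr}A\Gamma'$.

When $|a|^2\le2N$, the centred pair is uniformly sub-Gaussian by (F2). For each real $k$, the function $u\mapsto f_S(u)\langle e^{kY}\mid S=u\rangle'$ is log-concave. By (F1) it converges pointwise along any subsequence on which the Gaussian parameters converge. Hence the density at $S=0$ and the conditional mean of $Y$ there approach their Gaussian values. So does the mean of $Y$ given $S>0$. Up to errors that vanish in probability,
$$U_1=\frac{M(\eta')}{\sigma'}\,a\cdot A\theta,\quad V_1=\frac{M(\eta')}{\sigma'}\,a\cdot Am'+M(\eta')^2\,\frac{\operatorname{tr}A\Gamma'}{\sigma'^2},\quad W_1=\psi(\eta')\,\frac{\operatorname{tr}A\Gamma'}{\sigma'^2}.\tag{6}$$

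Moreover, $Q=\nu'(a\cdot w>0)=\Phi(\eta')+o(1)$, and $|\langle h\rangle-\langle h\rangle'|^2\le\operatorname{Var}'(h)/Q$ for every observable $h$. Taking $h$ linear or quadratic and using (F2), we find that $|m-m'|$ and $\operatorname{tr}A(\Gamma-\Gamma')$ vanish in probability.

*Step 3: uniform integrability.* We need an estimate similar to Talagrand's bounds for adding a constraint [19]. For $1\le\ell\le\log^3N$,
$$\Pr\big\{\nu'(a\cdot z>c_1\sqrt\ell)<e^{-\ell}\big\}\le c^{-1}e^{-c\ell}.\tag{7}$$
To prove it, draw $\lceil e^{\ell/2}\rceil$ independent copies $z^j$. By Step 1 and (F2), their norms are at most $2$ and their mutual distances at least $\sigma_0$, except with probability exponentially small in $N$. Sudakov's minoration and Gaussian concentration then give $\max_ja\cdot z^j>c_1\sqrt\ell$, except with probability $2e^{-c\ell}$. The probability that this inequality and the event in (7) both occur is at most $2e^{-\ell/2}$, by a union bound. This proves (7).

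Let $\ell\le\log^2N$, and use (7) at $K\ell$ and $K^2\ell$ for a large constant $K$. With failure probability of the same form, we may also assume that $|a|^2\le2N$ and that $|a\cdot m'|,|a\cdot Am'|,|a\cdot A\theta|\le\sqrt\ell$. Then $Q\ge e^{-K\ell}$, so (F2) and Jensen's inequality give
$$|a\cdot(m-m')|,\ |a\cdot A(m-m')|\le2\sqrt{K\ell}.$$
Consequently
$$\nu(a\cdot w>a\cdot m+1)\ge\nu'(a\cdot z>c_1K\sqrt\ell)\ge e^{-K^2\ell}.$$
By the tail bound in (F3), the standard deviation of $a\cdot w$ under $\nu$ is at least $1/(1+K^2\ell)$. The other two bounds in (F3) now give $|U_1|+|V_1|+|W_1|\le\mathrm{const}\cdot\ell^2$.

Thus the terms of (5), truncated at $\mathrm{const}\cdot\log^4N$, are uniformly integrable. With probability tending to one, none of them is truncated.

*Step 4: the equations.* Put $b=\alpha\,\mathbb E\psi/\sigma^2$ and $\gamma^2=\alpha\,\mathbb EM^2/\sigma^2$. We claim that, in probability,
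$$\begin{aligned}
\theta\cdot A(\Lambda+b)m&=b\sigma\hat x\;\theta\cdot A\theta+o(1),\\
m\cdot A(\Lambda+b)m&=b\sigma\hat x\;\theta\cdot Am+\gamma^2\operatorname{tr}A\Gamma+o(1),\\
\operatorname{tr}A(\Lambda+b)\Gamma&=N^{-1}\operatorname{tr}A+o(1).
\end{aligned}\tag{8}$$
These are the identities (5) with each term replaced by the average of (6) over $a$, computed by Gaussian integration by parts orthogonally to $\theta$.

To justify the replacement, let $\Xi$ be the difference between the two sides of one line of (8). It is a bounded, uniformly continuous function of finitely many order parameters, so $\Xi-\Xi'\to0$ by Step 2. Multiply the corresponding truncated line of (5) by $\Xi$ and take expectations. Exchangeability reduces the sum to its first term. By Step 3 we may then replace $\Xi$ by $\Xi'$, insert (6), and average over $a$. This yields $\mathbb E\,\Xi^2\to0$.

A finite net makes (8) uniform over compact families of functions $f$. We may therefore take $A=R$ and $A=R^2$, where $R=(\Lambda+b)^{-1}$. With $s=1/b$ we have $t=bR$. Up to $o(1)$, we obtain
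$$b\sigma^2=[t]_P,\qquad x=\hat x[t]_T,\qquad \sigma^2(x^2+y^2)=\sigma^2\hat x^2[t^2]_T+\gamma^2b^{-2}[t^2]_P .\tag{9}$$
These equations are equivalent to (3). The triple $(x,y,s)$ stays in a compact set with $s$ bounded away from zero, so (3) has a solution. Its second and third equations force $x>0$ and $y>0$.

*Step 5: uniqueness.* For any solution, put $b=1/s$, $D=[t]_P$ and $\sigma^2=D/b$, and define $\gamma>0$ as above. Then $D$ increases strictly with $b$, while $\sigma$ decreases.

In the Hilbert space $L^2(\varrho_T)\oplus L^2(\varrho_P)$, let $\Lambda$ be multiplication by $1/C$, and set
$$\theta=(1,0),\qquad e=(0,1),\qquad m=(\sigma\hat x\,t,\ \gamma t/b).$$
By (9),
$$(\Lambda+b)m=b\sigma\hat x\,\theta+\gamma e,\quad \theta\cdot m=\sigma x,\quad e\cdot m=\gamma\sigma^2,\quad |m|^2=\sigma^2(x^2+y^2).$$
Take two solutions, indexed by $i,j\in\{1,2\}$. Cauchy–Schwarz gives $m_i\cdot m_j\le\sigma_i\sigma_j(x_ix_j+y_iy_j)$ and $\gamma_i\gamma_j\sigma_i\sigma_j\ge\alpha\,\mathbb EM_iM_j$. Therefore
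$$m_j\cdot\Lambda m_i\ge\alpha\frac{\sigma_j}{\sigma_i}\Big(x_j\mathbb E[M_i|Z_0|]-y_iy_j\mathbb E\psi_i+\mathbb EM_iM_j\Big)=\alpha\frac{\sigma_j}{\sigma_i}\,\mathbb E\Big[\psi_i\frac{L_j}{L_i}\Big].$$
For $i=j$ equality holds, so $m_i\cdot\Lambda m_i=D_i$. Hence $m_1\cdot\Lambda m_2\le\sqrt{D_1D_2}$.

Put $\omega=L_2/L_1$ and $k=(\sigma_1/\sigma_2)\sqrt{D_2/D_1}$. We have shown that
$$\alpha\,\mathbb E[\psi_1\omega]\le kD_1,\qquad \alpha\,\mathbb E[\psi_2/\omega]\le D_2/k .$$
Since $L$ increases and $\psi$ decreases, $(\psi_2-\psi_1)(\omega^{-1}-1)\ge0$. Using Jensen's inequality in the last step, we get
$$D_2(k^{-1}-1)\ge\alpha\,\mathbb E[\psi_2(\omega^{-1}-1)]\ge\alpha\,\mathbb E[\psi_1(\omega^{-1}-1)]\ge D_1(k^{-1}-1).$$
If $b_2>b_1$, then $k>1$ and $D_2>D_1$, which contradicts this chain. By symmetry, $b_1=b_2$ and $k=1$. The first inequality would then be strict unless $m_1=m_2$. The two solutions therefore coincide.

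It follows that the random triple converges in probability to the solution of (3). By (F2), $\theta\cdot w=\sigma x+o(1)$ and $|w|^2=\sigma^2(1+x^2+y^2)+o(1)$. This gives $\epsilon_G$. ∎

### 3.3 The most difficult correlations

**Theorem 3.** *For every structure and every $\alpha>0$,*
$$\epsilon_G<\min\big(1/2,\ [t]_P/\alpha\big)\le\min(1/2,1/\alpha).$$
*As the structure varies, the values of $\epsilon_G$ are dense in $[0,\min(1/2,1/\alpha)]$.*

*Proof.* Since $x>0$, we have $\epsilon_G<1/2$. Also $\epsilon_G=\mathbb E\,\Phi(-\eta)$. By (3), it remains for the upper bound to prove $\mathbb E\Delta(\eta)>0$, where $\Delta(u)=\psi(u)-\Phi(-u)$.

For $u\ge0$, the tangents of $M$ and $L$ at zero give
$$M(-u)L(u)\ge2/\pi+u\sqrt{2/\pi}>\Phi(u).$$
This is equivalent to $\Delta(u)>0$. With $q^2=x^2+y^2$, the density of $\eta$ is $\rho(u)=(2/q)\varphi(u/q)\Phi(xu/(yq))$. For $u>0$ we have $\rho(u)\ge\rho(-u)$, and $\rho(-u)$ decreases to zero. Hence
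$$\mathbb E\Delta(\eta)\ge\int_0^\infty\rho(-u)\,\big(\Delta(u)+\Delta(-u)\big)\,du .$$
After integration by parts, it suffices to show that for $u>0$
$$\int_{-u}^u\Delta=\frac{h(u)}{\Phi(u)\Phi(-u)}>0,\qquad h=\varphi\,(2\Phi-1)-u\,\Phi\,(1-\Phi).$$
We have $h'=2\varphi^2-\Phi(1-\Phi)$ and $h''=\varphi\,(2\Phi-1-4u\varphi)$. The ratio $(2\Phi-1)/(u\varphi)$ increases from $2$ to infinity, so $h''$ is first negative and then positive. Since $h'(0)=1/\pi-1/4>0$ and $h'(\infty)=0$, the function $h$ first increases and then decreases. It vanishes at $0$ and at infinity, so it is positive in between.

For density, fix $k>0$ with $\epsilon:=\pi^{-1}\arctan k<1/\alpha$. Put $y=kx$ and let $x\to\infty$. Then $\mathbb E\psi\to\epsilon$, and
$$x^{-2}\,\mathbb EM^2\to\mathbb E(kZ-|Z_0|)_+^2<\mathbb E\big[kZ\,(kZ-|Z_0|)_+\big]=k^2\epsilon .$$
For every large $x$ we thus have $D:=\alpha\,\mathbb E\psi<1$ and $\chi<y^2$. We construct a structure with this solution.

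Choose the $P$-law of $t$ on two points of $(0,1)$, with mean $D$ and with $[t^2]_P/D$ close to $1$. By (4) we can arrange that
$$0<y^2-\chi[t^2]_P/D<x(\hat x-x).$$
A two-point law in $(0,1)$ with mean $x/\hat x$ can have any positive variance below $x(\hat x-x)/\hat x^2$. We can therefore choose the $T$-law of $t$ so that (3) holds. Finally, put $s=1$ and $C=t/(1-t)$.

By uniqueness, $(x,y,1)$ determines the learning curve of this structure at the given $\alpha$. Its error tends to $\epsilon$ as $x\to\infty$. ∎

## 4 Bayesian learning

### 4.1 Reduction to Gibbs learning

**Corollary 1.** *Under the assumptions of Theorem 1, the mean errors of the Bayes rule and the CP perceptron are at most $4N/(p+1)$ and $2eN/(p+1)$, respectively. Under those of Theorem 2, both errors converge in probability to*
$$\epsilon_B=\frac1\pi\arctan\frac yx<\epsilon_G .$$
*The supremum of $\epsilon_B$ over all structures is again $\min(1/2,1/\alpha)$.*

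*Proof.* If the vote errs, at least half of the Gibbs students err. If the CP perceptron errs, at least a fraction $1/e$ of them err, by Grünbaum's inequality for log-concave laws [15]. This comparison appears in [21]. Theorem 1 gives the first assertion.

The angle between $m$ and $\theta$ has tangent $y/x$, which gives the CP error. For a whitened test pattern $g$, Step 2 gives $\nu(g\cdot w>0)=\Phi(g\cdot m/\sigma)+o(1)$. The variance of $g\cdot m/\sigma$ tends to $x^2+y^2>0$. Hence the vote and the CP perceptron agree with probability tending to one.

Finally, the structures constructed for Theorem 3 have $\epsilon_B=\epsilon$ exactly. ∎

Voting thus improves on Gibbs learning for each structure, but leaves the worst case unchanged.

### 4.2 Other priors

A prior $N(0,\Sigma)$ reduces to the uniform prior under $\xi\mapsto\Sigma^{1/2}\xi$ and $B\mapsto\Sigma^{-1/2}B$. All our results therefore apply to it, with $C$ replaced by $\Sigma^{1/2}C\Sigma^{1/2}$. The matrices need not commute. Taking $\Sigma$ to be the teacher's covariance gives the Gaussian counterpart of the restricted prior in [1].

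## 5 Asymptotic behaviour

### 5.1 General structures

The classical constants are
$$c_B=\big(\sqrt{2\pi}\;\mathbb EM(Z)\big)^{-1}\approx0.442,\qquad c_G=\sqrt2\,c_B\approx0.625 .$$
Let $\alpha\to\infty$, with a structure that may depend on $\alpha$ in any way. Write $u_r=r/(C+r)$, and define $r=r(\alpha)$ by
$$[u_r]_T=\alpha^{-2}.$$
The function $u_r$ is a smoothed indicator of the eigenvalues below $r$. The scale $r$ is computed from the structure alone, without solving (3).

**Theorem 4.** *The laws $\alpha\epsilon_G\to c_G$ and $\alpha\epsilon_B\to c_B$ hold together if and only if*
$$[u_r]_P\to0\qquad\text{and}\qquad\alpha^2[u_r^2]_T\to0 .\tag{10}$$

*Proof.* Theorem 3 gives $\sqrt{1+y^2}/x\le\tan(\pi/\alpha)\to0$. Since $u_s=1-t$, equations (3) and (4) imply $\hat x/x\to1$ and
$$[u_s]_T=\frac{1+y^2-\chi}{x\hat x}\le\tan^2\frac\pi\alpha .\tag{11}$$
For $K\ge1$ and any $s>0$ we also have
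$$Ku_s-K^2u_s^2\le u_{Ks}\le Ku_s .\tag{12}$$

For $f=\psi$ or $f=M^2$,
$$x\,\mathbb Ef(\eta)=\sqrt{2/\pi}\;\mathbb E\int_0^\infty f(v+yZ)\,e^{-v^2/2x^2}\,dv .$$
In particular, $x\,\mathbb E\psi\le1+y$. Along a subsequence with $y\to y_0<\infty$, dominated convergence gives
$$x\,\mathbb E\psi\to\sqrt{2/\pi}\;\mathbb EM(y_0Z),\qquad \chi\to\chi_0=\frac{\int M(v)^2\,\Phi(v/y_0)\,dv}{\int\psi(v)\,\Phi(v/y_0)\,dv}>0 .\tag{13}$$
For $y_0=0$, read $\Phi(v/y_0)$ as the indicator of $v>0$.

We claim that $y_0^2=\chi_0$ exactly when $y_0=1$. The value $y_0=0$ is excluded by $\chi_0>0$. For $y_0>0$, integration by parts shows that $y_0^2-\chi_0$ has the sign of
$$\int M(v)\,\big(y_0M(v/y_0)-M(v)\big)\,\Phi(v/y_0)\,dv .$$
With $u=v/y$,
$$\partial_y\big(yM(v/y)\big)=M(u)\big(1+uL(u)\big)=M(u)\,\mathbb E\big[(u+Z)^2\mid u+Z>0\big]>0 .$$
The integral therefore has the sign of $y_0-1$, which proves the claim.

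*Necessity.* The two laws imply $y\to1$ and $x/\alpha\to1/(\pi c_B)$. By (13), $[t]_P=\alpha\,\mathbb E\psi\to1$ and $\chi\to1$. Thus $[u_s]_P\to0$, and (11) gives $x^2[u_s]_T\to1$. The last equation of (3) then gives $x^2[u_s^2]_T\to0$.

By (12), $[u_{Ks}]_T>\alpha^{-2}$ eventually, for a sufficiently large fixed $K$. Hence $r\le Ks$ and $u_r\le Ku_s$. This proves (10).

*Sufficiency.* By (10) and (12), $[u_{11r}]_T=(11+o(1))\alpha^{-2}$. Since $\pi^2<11$, the bound (11) gives $s\le11r$ eventually. It follows that $[t]_P\to1$ and $[u_s^2]_T=o(\alpha^{-2})$.

The first equation of (3) now gives $x=O(\alpha(1+y))$. Since $\chi\le1+y^2$ by (4), the last equation gives
$$y^2-\chi=o(1+y^2).\tag{14}$$

Suppose that $y\to\infty$ along a subsequence. The event $\{y\le x|Z_0|\le2y,\ Z<-3\}$ has probability at least $cy/x$, and $M(\eta)\ge y$ on it. Therefore
$$x(\hat x-x)=\frac{\mathbb E[M\,x|Z_0|]}{\mathbb E\psi}\ge\frac{cy^3}{1+y}.$$
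This contradicts (4) and (14). Thus $y$ is bounded, and (14) and the claim force $y\to1$. Finally, $\alpha\,\mathbb E\psi\to1$ and (13) give $x/\alpha\to1/(\pi c_B)$. Both laws follow. ∎

**Corollary 2.** *Let $\kappa$ be the ratio of the largest to the smallest eigenvalue in the structure. If $\kappa=o(\alpha^2)$, both laws hold for every teacher.*

*Proof.* The definition of $r$ gives $r\le C_{\max}/(\alpha^2-1)$, so $u_r\le\kappa/(\alpha^2-1)$. Both quantities in (10) are at most $\max u_r$. ∎

### 5.2 Two segments

For the two-segment correlations of [1], the eigenvalues are $1\pm c_p$. Each has $P$-weight $1/2$, and their $T$-weights are
$$\frac{(1\pm c_p)(1\pm c_t)}{2(1+c_pc_t)} .$$
Fix $|c_t|<1$, and allow $c_p$ to depend on $\alpha$. Then *the two laws hold together if and only if*
$$\alpha^2(1-|c_p|)\to\infty .$$
Sufficiency is Corollary 2. For necessity, note that
$$\alpha^{-2}=[u_r]_T\le r\,[1/C]_T=\frac{r}{1+c_pc_t}.$$
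Thus $r\ge(1-|c_t|)\alpha^{-2}$, while $[u_r]_P\to0$ requires $r=o(1-|c_p|)$.

For fixed $c_p$, this proves the prediction of [1] for Gaussian patterns, including the conjectured case $c_t\ne0$. It also shows that $o(\alpha^2)$ in Corollary 2 cannot be replaced by $O(\alpha^2)$.

## 6 Conclusions

The constants $0.625$ and $0.442$ survive correlations exactly under condition (10). It requires that few pattern directions be too weak for the examples to resolve, and that the teacher depend sufficiently little on those directions. Without this condition, either error can approach $\min(1/2,1/\alpha)$, but cannot exceed it. For large $\alpha$, correlations can therefore raise the Gibbs error by a factor of about $1.60$ and the Bayes error by a factor of about $2.26$, and by no more.

These exact statements concern Gaussian patterns, with $N\to\infty$ taken first at a bounded but arbitrary condition number. We have not proved them for the binary patterns of [1]. For binary patterns, and for condition numbers that grow with $N$, Theorem 1 still guarantees a mean Gibbs error below $2/\alpha$ for every teacher.
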